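\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\Box}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\GNI}{\mathrm{GNI}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\Reach}{\mathit{Reach}}

\title{Synthesizing Transitive Hyperliveness\\ with Strategic Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
HyperLTL formulas with quantifier alternation express hyperliveness properties
such as generalized noninterference (GNI). Coenen, Finkbeiner, S\'anchez, and
Tentrup proposed to synthesize a system together with a strategy that builds
the existential witness step by step, and gave a semi-decision procedure. We
show that this problem is decidable, without size bounds, for an LTL
specification combined with a $\forall^*\exists$ formula that uses all but one
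of its universal traces only through their inputs and whose body is a
\emph{transitive} safety property: a witness for a witness is again a witness.
Under the standard semantics of the existential quantifier, synthesis for the
same class is undecidable. The procedure also handles GNI and the deniability
of arbitrary LTL properties against nested observers, together with symmetry
of the view of the least informed observer. In all these cases, finite-state
systems and strategies suffice. We then determine two limits of the approach
for GNI. Every fixed lookahead on the visible signals preserves decidability,
whereas one step of lookahead on all signals destroys it. If some outputs are
compared by a fixed reflexive relation in place of equality, the problem is
decidable if, and only if, that relation is transitive.
\end{abstract}

%===============================================================================
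\section{Introduction}
%===============================================================================

HyperLTL~\cite{hyperltl} adds trace quantifiers to linear-time temporal logic
(LTL) and can therefore specify \emph{hyperproperties}~\cite{hyperproperties},
which compare several executions of a system. A standard example with
quantifier alternation is \emph{generalized
noninterference}~\cite{mccullough}. For a set $H$ of secret inputs and a
disjoint set $V$ of visible propositions, it is the formula
\[
\GNI(H,V):\qquad
\forall\pi.\forall\pi'.\exists\pi''.\ \G(H_\pi=H_{\pi''})\wedge\G(V_{\pi'}=V_{\pi''}).
\]
Every observation must be compatible with every secret. Inputs that are
neither secret nor visible serve as coins. For instance, the system that
outputs $o=h\oplus r$ for a secret $h$ and a coin $r$ satisfies GNI, because
the witness $\pi''$ can compensate for a different secret by flipping $r$.

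In this example, the witness can be constructed step by step. Coenen,
Finkbeiner, S\'anchez, and Tentrup~\cite{cfst} made this the basis of a general
method, in which the existential quantifier is replaced by a strategy. To
synthesize a system, they search for the system and the strategy together,
under increasing size bounds. We call this problem \emph{strategic synthesis}.
Every solution satisfies the original formula. However, for
$\forall^*\exists^*$ formulas their search has a stopping criterion only if the
system is given in advance.

The difficulty is circularity. A witness is itself a trace of the unknown
system, so it needs witnesses of its own, one for every secret, and these need
witnesses in turn. The resulting constraints link unboundedly many branches of
the computation tree, and a tree automaton cannot check them directly.

In this paper, we show that the circularity can be removed for
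\emph{transitive} requirements, in which a witness for a witness is again a
witness. GNI has this property. Under a closedness condition, which holds for
safety bodies, every system maps into a minimal part of itself whose only
admissible self-map is the identity. After mapping into this part, a witness
returns to the trace from which it started. The constraints then have the shape
of a pipeline, which tree automata can handle. We obtain the following results.
\begin{itemize}
\item Strategic synthesis is decidable for transitive requirements that are
ordered in a hierarchy, and finite-state solutions suffice
(Definition~\ref{def:transitive} and Theorem~\ref{thm:main}). The class
includes GNI, noninference, and deniability against nested observers. Symmetry
may be added at the coarsest level (Theorem~\ref{thm:symmetry}).
\item The use of strategies is essential: under the standard semantics,
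synthesis is undecidable already for one transitive safety requirement
(Proposition~\ref{prop:exact}).
\item For one GNI requirement and a specification given as a deterministic
parity automaton, strategic synthesis is \textsc{ExpTime}-complete
(Theorem~\ref{thm:gni}).
\item The method of~\cite{cfst} approximates prophecy by a constant lookahead.
For GNI, each fixed lookahead on the visible signals keeps the problem decidable
(Theorem~\ref{thm:visible}). Each fixed positive lookahead on all signals makes
it undecidable (Theorem~\ref{thm:lookahead}).
\item If the observer in GNI compares some outputs by a reflexive relation $E$,
strategic synthesis is decidable exactly if $E$ is transitive
(Theorem~\ref{thm:dichotomy}).
\end{itemize}
All decidability results concern witnesses chosen by strategies. A negative
answer does not exclude a system whose witnesses depend on the future.

\paragraph{\bf Related Work.}
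Finkbeiner et al.~\cite{fhlst} showed that HyperLTL synthesis is decidable for
the $\exists^*$, $\exists^*\forall^1$, and linear $\forall^*$ fragments, and
undecidable for $\forall\exists$. These decidable fragments do not contain GNI
with coins. For formulas with alternation, there is also work on controlling a
given plant~\cite{controller} and on satisfiability~\cite{functional}.
Prophecies make strategic choice complete for the model checking of a given
finite system~\cite{prophecy,alltheway}. Kupferman et al.~\cite{privacy}
synthesize systems that hide LTL secrets; in their basic setting, the
alternative executions need not be traces of the synthesized system. When
knowledge does refer to the synthesized system, synthesis from epistemic
specifications is undecidable even for nested observers~\cite{meydenwilke}.

The automata construction in Section~\ref{sec:procedure} is the known
elimination of processes from a pipeline~\cite{pnuelirosner,kv,fs}. There, the
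pipeline is part of the problem. Here, we have to show that every solution can
be put into this form. Lemma~\ref{lem:rigid} follows the idea of the core of a
graph~\cite{core} and of minimization under simulation~\cite{bustan}, which we
extend to preorders on infinite traces. Symmetric computation trees were used
by Ehlers and Finkbeiner~\cite{symmetric} to synthesize identical processes.

In ordinary $\omega$-regular games, lookahead preserves
decidability~\cite{hkt,kz}. Our reductions in Sections~\ref{sec:lookahead}
and~\ref{sec:dichotomy} use the known idea that a $\forall\exists$ formula can
demand a successor for every configuration~\cite{fh,functional}. In those
works, the successor relation is written into the hyperproperty. In ours, the
hyperproperty is GNI or its approximate version, and the encoded machine appears
only in the LTL part.

%===============================================================================
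\section{Preliminaries}
%===============================================================================

Let $\AP=I\cup O$ consist of disjoint finite sets of inputs and outputs, and
let $\Sigma=2^{\AP}$. Positions of words are numbered from $1$. We write
$x_{\le m}$ for the prefix of $x$ of length $m$ and $x|_V$ for the projection
of $x$ to $V\subseteq\AP$. Signals with several values are encoded in binary.
Sets of infinite words carry the product topology, in which the closed sets are
the safety properties. We use the standard semantics of LTL and
HyperLTL~\cite{hyperltl}.

\paragraph{Systems.}
A \emph{tree} is a nonempty prefix-closed set $T\subseteq\Sigma^*$ in which
every node $u$ has a nonempty \emph{menu} $\{s\in\Sigma\mid us\in T\}$. Its set
of infinite branches, or \emph{traces}, is $[T]$. A tree is \emph{finite-state}
if it is a regular language. A \emph{system} is a tree in which every menu
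contains exactly one letter for each valuation of $I$. It is a Moore system if,
in addition, the letters of each menu agree on $O$. Our decidability results
cover both kinds. The undecidability results transfer to Moore systems by
delaying all outputs by one step.

\paragraph{Automata.}
A set of labelings $\Sigma^*\to Y$, for a finite set $Y$, is \emph{regular} if
an alternating parity tree automaton recognizes it. We use the following
standard facts~\cite{mullerschupp,gtw}. Regular sets are effectively closed
under Boolean operations. Alternating automata can be made nondeterministic at
exponential cost. Their emptiness is decidable in time exponential in the
numbers of states and directions and polynomial in the size of the transition
table. A nonempty regular set contains a finite-state labeling, which can be
computed. In a game on a finite graph with an $\omega$-regular objective, the
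winner has a computable finite-state strategy.

A labeling by nonempty menus \emph{describes} the tree of nodes that are
reachable through the menus. A set of trees is regular if the labelings that
describe its members form a regular set. In particular, the systems all of
whose traces satisfy a given LTL formula form a regular set.

\paragraph{Strategies.}
We consider formulas
$\forall\pi_1\ldots\forall\pi_\ell.\forall\pi.\exists\pi'.\,\psi$ in which
$\psi$ reads only the inputs of $\pi_1,\dots,\pi_\ell$. Since a system accepts
all inputs, these $\ell$ traces amount to an arbitrary word $c\in C^\omega$
over $C=(2^I)^\ell$, which we call the \emph{challenge}. In GNI, the challenge
supplies the secret. A \emph{requirement} is any $\omega$-regular relation
$\psi(c,x,y)$ between a challenge, a trace $x$, and a witness $y$.

A map on infinite words is \emph{causal} if, for every $m$, the first $m$
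letters of its value depend only on the first $m$ letters of its arguments. We
identify a causal map $[T]\to[T']$ with the map $T\to T'$ that it induces on
nodes. A \emph{strategy for $\psi$ on $T$} is a causal map
$\sigma\colon C^\omega\times[T]\to[T]$ such that $\psi(c,x,\sigma(c,x))$ holds
for all $c$ and $x$.

In a system, traces and input sequences determine each other causally. Our
strategies are therefore those of~\cite{cfst}, with the convention that they see
the current letter. This is needed even to copy the secret in GNI, and it
corresponds to lookahead $1$ in the Moore-style indexing of~\cite{cfst}.

The \emph{strategic synthesis problem} asks, for a regular set $\Lc$ of trees
and requirements $\psi_1,\dots,\psi_n$, whether there is a tree $T\in\Lc$ on
which every $\psi_i$ has a strategy.

%===============================================================================
\section{Synthesis with Strategic Choice}
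%===============================================================================

\subsection{Transitive Requirements}

We call a preorder $R$ on $\Sigma^\omega$ \emph{admissible} if it is
$\omega$-regular and the set $\{y\mid x\,R\,y\}$ is closed for every $x$. The
main example is the relation $x|_V=y|_V$.

\begin{definition}[Transitive Requirements]\label{def:transitive}
A requirement $\psi$ is \emph{transitive over} an admissible preorder $R$ if,
for all $c,x,x',y$,
\begin{description}
\item[(T1)] $\psi(c,x,y)$ implies $x\,R\,y$, and
\item[(T2)] $x\,R\,x'$ and $\psi(c,x',y)$ imply $\psi(c,x,y)$.
\end{description}
A \emph{hierarchy} consists of admissible preorders
$R_1\subseteq\dots\subseteq R_n$ and requirements $\psi_1,\dots,\psi_n$ such
that each $\psi_i$ is transitive over $R_i$.
\end{definition}

Every requirement of the form $x\,R\,y\wedge\theta(c,y)$ is transitive over
$R$. Here $\theta$ may be any $\omega$-regular condition, including a liveness
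condition. If $R$ is equality on $V$, we obtain
\begin{itemize}
\item GNI, when $\theta$ says that $y$ has the secret given by $c$;
\item noninference~\cite{mclean}, when $\theta$ says that the secret inputs of
$y$ are always false;
\item deniability of an LTL property, when $\theta$ says that $y$ violates it.
\end{itemize}
Any number of such requirements form a hierarchy if their sets $V$ are nested.
The preorder may also compare traces only up to a visible declassification
event, compare the outputs of a finite-state observer, or demand that the
witness is at no time more expensive than the original trace.

\begin{theorem}[Strategic Synthesis for Hierarchies]\label{thm:main}
The strategic synthesis problem is decidable for a regular set of trees and a
hierarchy of requirements. If there is a solution, then one can compute a
solution in which the tree and all strategies are finite-state. For a fixed
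number of requirements, the running time is elementary.
\end{theorem}

We prove the theorem in the next two subsections. It gives computable bounds on
the sizes of the system and the strategies, and hence a stopping criterion for
the bounded search of~\cite{cfst}. For a single safety requirement, the preorder
does not have to be supplied.

\begin{corollary}[Transitive Safety Requirements]\label{cor:safety}
Strategic synthesis is decidable for an LTL specification and a safety
requirement $\psi$ that satisfies
\begin{equation}\label{eq:trans}
\psi(c,x,y)\wedge\psi(c',y,z)\ \rightarrow\ \psi(c',x,z)
\qquad\text{for all }c,c',x,y,z.
\end{equation}
\end{corollary}
\begin{proof}
Let $x\,R\,y$ hold if $x=y$ or $\psi(c,x,y)$ for some $c$. This relation is
$\omega$-regular, and it is closed because $\psi$ is closed and $C^\omega$ is
compact. It satisfies (T1) by definition. By~\eqref{eq:trans}, it is a preorder
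and satisfies (T2).\qed
\end{proof}

If $\psi$ is the body of a HyperLTL formula, then~\eqref{eq:trans} is an LTL
validity check. The corollary fails for the standard semantics.

\begin{proposition}[Existential Choice]\label{prop:exact}
It is undecidable whether some system satisfies a given LTL formula and a given
formula $\forall\pi.\exists\pi'.\,\psi$ whose body is a safety property that
satisfies~\eqref{eq:trans}.
\end{proposition}
\begin{proof}
Given an LTL formula $\varphi$ over inputs $i^1,i^2$ and outputs $o^1,o^2$, it
is undecidable whether $\varphi$ is satisfied by a system in which each $o^s$
depends only on the history of $i^s$~\cite{pnuelirosner}. Add an input
$t\in\{0,1,2\}$, and call a trace \emph{main} if it starts with $t=0$. The LTL
specification is $\G(t=0)\rightarrow\varphi$.

If $x$ is not main, $\psi(x,y)$ demands $y=x$. If $x$ is main, it demands that
$y$ is not main. If, moreover, the first nonzero value of $t$ on $x$ is $s$ and
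occurs at position $m$, then before position $m$ the trace $y$ must have $t=s$
and $i^{3-s}=0$ and must agree with $x$ on $i^s$ and $o^s$. This is a safety
property expressible in LTL. It satisfies~\eqref{eq:trans}, because a witness
is never main.

Suppose a system satisfies both formulas. Every prefix with $t=0$ can be
continued with $t=s$. Up to that point, the inputs of the witness are determined
by $i^s$, and hence so is $o^s$. Fixing $t=0$ thus gives a solution of the
original problem. Conversely, a solution of the original problem, run while
ignoring $t$, satisfies both formulas.\qed
\end{proof}

If $I\subseteq H\cup V$, the inputs of the witness in $\GNI(H,V)$ are
prescribed. Strategic and existential choice then coincide, and GNI says that
the visible outputs do not depend on $H$. Theorem~\ref{thm:main} therefore
contains the decidability of distributed synthesis with nested sets of inputs,
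on which the linear $\forall^*$ fragment of~\cite{fhlst} rests. It also follows
that the inclusions in Definition~\ref{def:transitive} cannot be dropped: two
GNI requirements with incomparable sets $V$ express the undecidable problem
of~\cite{pnuelirosner}.

\subsection{A Normal Form for Strategies}

An \emph{$R$-map} between trees is a causal map $f$ with $x\,R\,f(x)$ for every
trace $x$ in its domain. If $R$ is a preorder, then identities and compositions
of $R$-maps are $R$-maps.

\begin{lemma}[Rigid Subtrees]\label{lem:rigid}
For every admissible preorder $R$ and every tree $T$, there are a tree
$P\subseteq T$ and an $R$-map $T\to P$ such that the identity is the only
$R$-map $P\to P$.
\end{lemma}
\begin{proof}
Viewed as maps on nodes, the causal maps $T\to T$ form a closed subset of a
product of finite sets, and hence a compact space. For each trace $x$, the
condition $x\,R\,f(x)$ on $f$ is closed, because $R$ is admissible. So the
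$R$-maps $T\to T$ form a compact space as well.

Consider the family of trees $P\subseteq T$ for which there is an $R$-map
$T\to P$. It contains $T$. For a chain in this family, the sets of $R$-maps into
its members form a chain of nonempty closed sets. By compactness, one $R$-map
has its image in all members. This image is a tree in the family and a lower
bound of the chain. By Zorn's lemma, the family has a minimal member $P$.

Let $f\colon P\to P$ be an $R$-map. By composition there is an $R$-map
$T\to f(P)$, so $f(P)=P$ by minimality. Each level of $P$ is finite. Hence
\emph{every} $R$-map $P\to P$ is injective on nodes.

Suppose that $f$ is not the identity, and let $v$ be a shortest node with
$f(v)\neq v$. Then $f$ fixes the proper prefixes of $v$, and $f(v)$ is a sibling
of $v$. Let $f'$ agree with $f$ on $v$ and its descendants, and let it be the
identity elsewhere. This map is causal. It sends each trace $x$ to $f(x)$ or to
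$x$, so it is an $R$-map. But $f'(v)=f(v)=f'(f(v))$, which contradicts
injectivity.\qed
\end{proof}

\begin{lemma}[Normal Form]\label{lem:normal}
The requirements of a hierarchy all have strategies on $T$ if, and only if,
there are trees $P_1,\dots,P_n$, causal maps
$\alpha_i\colon\Sigma^\omega\to\Sigma^\omega$, and causal maps
$\beta_i\colon C^\omega\times[P_i]\to[T]$ such that, with
$A_i=\alpha_i\circ\dots\circ\alpha_1$, the following holds for all $i$:
\begin{description}
\item[(N1)] $A_i(x)\in[P_i]$ and $x\,R_i\,A_i(x)$ for all $x\in[T]$;
\item[(N2)] $\psi_i(c,p,\beta_i(c,p))$ for all $c\in C^\omega$ and $p\in[P_i]$;
\item[(N3)] $A_i(\beta_i(c,p))=p$ for all $c\in C^\omega$ and $p\in[P_i]$.
\end{description}
\end{lemma}
\begin{proof}
Given these data, $\sigma_i(c,x)=\beta_i(c,A_i(x))$ is causal. It is a strategy
for $\psi_i$ by (N1), (N2), and (T2).

Conversely, let $\sigma_1,\dots,\sigma_n$ be strategies on $T$. Put $P_0=T$, and
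obtain $P_i\subseteq P_{i-1}$ and $\alpha_i\colon P_{i-1}\to P_i$ by applying
Lemma~\ref{lem:rigid} to $P_{i-1}$ and $R_i$. Extend $\alpha_i$ causally to
$\Sigma^\omega$ in any way. Since $R_j\subseteq R_i$ for $j\le i$, the map
$A_i\colon T\to P_i$ is an $R_i$-map, which is (N1). Since $P_i\subseteq T$, we
can take for $\beta_i$ the restriction of $\sigma_i$, and (N2) holds. Now fix
$c$. By (T1), $p\mapsto\beta_i(c,p)$ is an $R_i$-map $P_i\to T$. Thus
$p\mapsto A_i(\beta_i(c,p))$ is an $R_i$-map $P_i\to P_i$. By the choice of
$P_i$, it is the identity.\qed
\end{proof}

Condition (N3) is not needed for soundness. Its purpose is to let an automaton
that follows the witness recover the trace $p$ that is being witnessed. The
automaton then has to follow only one branch of $T$.

\subsection{The Decision Procedure}\label{sec:procedure}

\begin{proof}[of Theorem~\ref{thm:main}]
We decide whether the data of Lemma~\ref{lem:normal} exist for some
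$T=P_0\in\Lc$.

\emph{Encoding.}
Let $Y$ be the set of pairs of a nonempty menu and a \emph{routing}
$d\colon\Sigma\to\Sigma$. A labeling $\lambda\colon\Sigma^*\to Y$ describes a
tree through its menus. It also describes a causal map $\alpha_\lambda$, given
by $\alpha_\lambda(vs)=\alpha_\lambda(v)\,d(s)$, where $d$ is the routing at
$v$. We represent $P_i$ and $\alpha_{i+1}$ by a labeling $\lambda_i$; the
routings of $\lambda_n$ are ignored. For a labeling $z$, define
\[
(\lambda\otimes z)(v)=\bigl(\lambda(v),\,z(\alpha_\lambda(v))\bigr).
\]
Put $z_n=\lambda_n$ and $z_{i-1}=\lambda_{i-1}\otimes z_i$. Then
\[
z_0(u)=\bigl(\lambda_0(u),\lambda_1(A_1(u)),\dots,\lambda_n(A_n(u))\bigr).
\]
Thus $z_0(u)$ displays the menus at $u$ and at all nodes $A_i(u)$. The
composition of its first $i$ routings maps a letter $s$ to the last letter of
$A_i(us)$.

\emph{Checking the normal form.}
The condition $T\in\Lc$ is a regular property of $z_0$. An automaton that
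descends along a trace $x$ can compute $A_i(x)$ letter by letter from the
labels. Since $R_i$ is $\omega$-regular, (N1) is a regular property as well.

For $\beta_i$, consider the following game on $z_0$, which starts at the root.
At a node $u$, the $\forall$-player picks a challenge letter and a letter $a$
from the displayed menu of $A_i(u)$. The $\exists$-player picks a letter $s$
from the menu of $u$ that the first $i$ routings map to $a$, and the play moves
to $us$. She loses if there is no such letter. She wins an infinite play if the
three chosen sequences satisfy $\psi_i$. Throughout the play, the word of
letters $a$ chosen so far is $A_i(u)$. So the $\forall$-player builds an
arbitrary challenge and an arbitrary trace of $P_i$, and the winning strategies
of the $\exists$-player are precisely the maps $\beta_i$ with (N2) and (N3). The
product of this game with a deterministic parity automaton for $\psi_i$ is the
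acceptance game of an alternating tree automaton.

We obtain a regular set $\Zc_0$ with the following property: the labelings
$\lambda_0,\dots,\lambda_n$ describe a tree $T\in\Lc$ and data that can be
completed as in Lemma~\ref{lem:normal} if, and only if, $z_0\in\Zc_0$.

\emph{Eliminating the levels.}
Define
\[
\Zc_i=\{z\mid\lambda\otimes z\in\Zc_{i-1}\text{ for some }\lambda\colon\Sigma^*\to Y\}.
\]
There is a solution if, and only if, $\Zc_n\neq\emptyset$. Let $\mathcal N$ be a
nondeterministic automaton for $\Zc_{i-1}$. We construct an alternating
automaton for $\Zc_i$ with the same states and colors. In state $q$ at a node
$w$ of $z$, the $\exists$-player chooses a label $e\in Y$, with routing $d$, and
a transition $(q_s)_{s\in\Sigma}$ of $\mathcal N$ from $q$ on the label
$(e,z(w))$. The $\forall$-player chooses $s\in\Sigma$, and the play continues in
state $q_s$ at the node $w\,d(s)$.

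A strategy of the $\exists$-player assigns a label $\lambda(v)$ and a transition
to every sequence $v\in\Sigma^*$ of choices of her opponent. After $v$, the play
is at the node $\alpha_\lambda(v)$. Her strategies are therefore exactly the
pairs of a labeling $\lambda$ and a run of $\mathcal N$ on $\lambda\otimes z$,
and a strategy is winning exactly if the run is accepting. Hence every $\Zc_i$
is effectively regular, and the emptiness of $\Zc_n$ is decidable. Each level
costs one exponential.

\emph{Finite-state solutions.}
If $\Zc_n\neq\emptyset$, choose a finite-state $z_n\in\Zc_n$. For a finite-state
$z_i\in\Zc_i$, the acceptance game above is played on a finite graph. A
finite-state winning strategy yields finite-state labelings $\lambda_{i-1}$ and
$z_{i-1}\in\Zc_{i-1}$. In the end, $T$, the maps $A_i$, and $z_0$ are
finite-state. The games for the maps $\beta_i$ are then finite too, so the
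$\beta_i$ and the strategies $\beta_i(c,A_i(x))$ can be chosen finite-state.\qed
\end{proof}

For GNI, the procedure has the same complexity as synthesis under partial
observation.

\begin{theorem}[Complexity for GNI]\label{thm:gni}
Strategic synthesis of a system for one requirement $\GNI(H,V)$ and a
specification given as a deterministic parity automaton with explicit alphabet
$\Sigma$ is \textsc{ExpTime}-complete. For an LTL specification, it is in
\textsc{3ExpTime}.
\end{theorem}
\begin{proof}
Let $Q$ be the state set of the automaton. Here (N1) is a condition on single
labels: each letter in the menu of $u\in T$ is routed to a letter in the menu of
$A_1(u)$ that agrees with it on $V$. In the game for $\beta_1$, the
$\exists$-player only has to match the challenge on $H$ in every round.

A nondeterministic automaton for $\Zc_0$ can therefore run the specification
along the traces and mark a set of nodes that contains the root. At a marked
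node $u$, for every challenge letter and every letter $a$ in the menu of
$A_1(u)$, it marks a child that matches the challenge and is routed to $a$.
With one state for nodes outside $T$, it has $2|Q|+1$ states. So does the
alternating automaton for $\Zc_1$, whose transition table has exponential size.
Its emptiness is decidable in exponential time. An LTL formula translates into a
deterministic parity automaton of doubly exponential size.

For hardness, let $V=\AP\setminus H$, so that GNI says that the outputs do not
depend on $H$. Solving reachability games of incomplete information on finite
graphs is \textsc{ExpTime}-hard~\cite{reif}. Encode the player's actions as
outputs, the opponent's moves as secret inputs, and the observations as visible
inputs. A deterministic automaton of polynomial size follows the play. It
accepts if the target is reached or if the inputs supply an illegal move or a
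wrong observation.\qed
\end{proof}

\subsection{Symmetry}

Let $\Gamma$ be a group of permutations of $\Sigma$, acting on traces letter by
letter. Let $R$ be an admissible preorder such that $x\,R\,y$ implies
$gx\,R\,gy$ for all $g\in\Gamma$. By \emph{$(\Gamma,R)$-symmetry} we mean the
requirements $gx\,R\,y$, one for each $g\in\Gamma$. For example, $\Gamma$ may
permute the clients of an arbiter, while $R$ is equality on requests and grants
and ignores a tie-breaking input. Such requirements are in general not
transitive, because exchanging two clients twice does not exchange them.

\begin{theorem}[Strategic Synthesis with Symmetry]\label{thm:symmetry}
Strategic synthesis is decidable for a regular set of trees, a hierarchy, and
$(\Gamma,R)$-symmetry with $R_n\subseteq R$. Finite-state solutions suffice and
can be computed.
\end{theorem}
\begin{proof}
The requirement $x\,R\,y$ is met by the identity, so we may append it to the
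hierarchy. We thus assume that it is $\psi_n$ and that $R_n=R$.

Suppose that there is a solution, and let $P=P_n$ be the tree constructed in
Lemma~\ref{lem:normal}. Say that a causal map $f\colon P\to P$ has \emph{type}
$g$ if $gp\,R\,f(p)$ for all $p\in[P]$. The strategy for $g$, with any fixed
challenge and followed by $A_n$, gives a map $\tau_g$ of type $g$. By the
invariance of $R$, types multiply under composition. By Lemma~\ref{lem:rigid},
the only map of type $1$ is the identity. Every map of type $g$ is therefore
inverse to $\tau_{g^{-1}}$, and hence unique. In particular,
$\tau_g\circ\tau_h=\tau_{gh}$.

Let $D=\Sigma^\Gamma$, and write $a^g$ for the coordinate $g$ of a letter or
word $a$. The group acts on $D$ by $(h*a)^g=a^{gh}$. Replace every trace $p$ of
$P$ by the word $(\tau_g(p))_{g\in\Gamma}$ over $D$. We obtain data as in
Lemma~\ref{lem:normal}, where $P_n$ is now a tree over $D$, the relations $R$
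and $\psi_n$ read its coordinate $1$, and
\begin{description}
\item[(S1)] $P_n$ is invariant under the action $*$;
\item[(S2)] $gp^1\,R\,p^g$ for all $p\in[P_n]$ and $g\in\Gamma$.
\end{description}
Conversely, such data give strategies for the hierarchy as before. For any fixed
$c$, they also give the strategy $\sigma_g(x)=\beta_n(c,g*A_n(x))$, since
\[
gx\ \ R\ \ gA_n(x)^1\ \ R\ \ A_n(x)^g=(g*A_n(x))^1\ \ R\ \ \sigma_g(x).
\]

Apply the construction of Section~\ref{sec:procedure} with the alphabet $D$ at
the last level, and intersect $\Zc_n$ with the regular condition (S2). This
gives a regular set $\Zc$ of labelings of $D^*$ by menus. It remains to decide
whether $\Zc$ contains an \emph{equivariant} labeling, that is, one with
$\lambda(g*v)=g*\lambda(v)$ for all $g$ and $v$. These labelings describe
exactly the invariant trees, since nodes outside the tree can be given the
menu~$D$.

Fix a linear order on $D$. Let $v^\circ$ be the lexicographically least word in
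the orbit of $v$, and let $K(v)=\{g\mid g*v=v^\circ\}$. The last letter of
$(va)^\circ$ is the least $g*a$ with $g\in K(v)$, and $K(va)$ consists of the
$g\in K(v)$ that attain this minimum. For any labeling $\lambda$, put
\[
\bar\lambda(v)=\bigcup_{g\in K(v)}g^{-1}*\lambda(v^\circ).
\]
This labeling is equivariant, because $K(h*v)=K(v)h^{-1}$. If $\lambda$ is
equivariant, then $\bar\lambda=\lambda$. An alternating automaton that reads
$\lambda$ can simulate an automaton for $\Zc$ on $\bar\lambda$: to simulate a
visit to $v$, it visits $v^\circ$ and stores $K(v)$. We test this automaton for
emptiness. If $\lambda$ is finite-state, then so is $\bar\lambda$, and we obtain
a finite-state solution as before.\qed
\end{proof}

%===============================================================================
\section{Synthesis with Lookahead}\label{sec:lookahead}
%===============================================================================

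Let $U\subseteq\AP$ and $k\ge1$. For a \emph{strategy with lookahead $k$ on
$U$}, we relax causality: the prefix $\sigma(c,x)_{\le m}$ may depend on
$c_{\le m+k}$, on $x_{\le m}$, and on $(x|_U)_{\le m+k}$. The lookahead used
in~\cite{cfst} is the case $U=\AP$. Composing two such strategies doubles the
lookahead in general. It does not do so if the strategies preserve the signals
in $U$.

\subsection{Lookahead on Visible Signals}

\begin{theorem}[Visible Lookahead]\label{thm:visible}
Given $k$, a regular set $\Lc$ of trees, and a hierarchy in which $x\,R_n\,y$
implies $x|_U=y|_U$, strategic synthesis with lookahead $k$ on $U$ is decidable.
In particular, this holds for $\GNI(H,V)$ with $U=V$.
\end{theorem}
\begin{proof}
Define the \emph{code} $\hat x$ of a trace $x$ by
$\hat x_m=(x_m,(x_{m+1}\cdots x_{m+k})|_U)$. Coding is a homeomorphism onto a
closed $\omega$-regular set. As new challenges we use words $e$ over $C^{k+1}$.
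Such a word stands for the challenge $c(e)$ that consists of all components of
$e_1$, followed by the last components of $e_2,e_3,\dots$ Put
\[
\hat R_i=\{(\hat x,\hat y)\mid x\,R_i\,y\}\cup\mathit{id},\qquad
\hat\psi_i=\{(e,\hat x,\hat y)\mid\psi_i(c(e),x,y)\}.
\]
This is again a hierarchy. Let $\hat T$ be the tree whose traces are the codes
of the traces of $T$.

A strategy for $\hat\psi_i$ on $\hat T$ gives a strategy for $\psi_i$ on $T$
with lookahead $k$ on $U$. Conversely, let $y=\sigma(c,x)$ for a strategy with
this lookahead. By (T1), $y|_U=x|_U$. Hence $\hat y_{\le m}$ is determined by
$c_{\le m+k}$ and $\hat x_{\le m}$, and $\sigma$ is causal on codes.

To apply Theorem~\ref{thm:main}, it remains to see that
$\{\hat T\mid T\in\Lc\}$ is regular. An automaton can check that all traces are
codes. Write a node of $T$ as $uw$, where $w$ consists of its last $k$ letters,
or of all letters if there are fewer. The word $uw$ determines a node $v$ of
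$\hat T$ of length $|u|$. A letter $s$ is in the menu of $uw$ if, and only if,
$\hat T$ has a path from $v$ whose first components spell $ws$. An alternating
automaton on $\hat T$ can thus simulate an automaton for $\Lc$ on $T$. To
simulate a visit to $uw$, it visits $v$, stores $w$, and inspects the next $k+1$
levels to determine the menu.\qed
\end{proof}

\subsection{Lookahead on All Signals}

With lookahead on the coins, a witness may reproduce an observation by
committing to it slightly earlier than the original trace. We use this to force
the witness to perform a step of a Turing machine.

\begin{theorem}[Full Lookahead]\label{thm:lookahead}
Fix $k\ge1$. Strategic synthesis of a system with lookahead $k$ on $\AP$ is
undecidable for an LTL safety specification and the requirement
$\GNI(\{h\},O)$. This also holds if the system and the strategy must be
finite-state.
\end{theorem}
\begin{proof}
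Let $M$ be a deterministic Turing machine that starts on a blank two-way tape,
in a nonhalting state, and whose accepting and rejecting configurations repeat
forever. Write configurations over an alphabet $\Lambda$, with the state
attached to the scanned cell. Let $F\colon\Lambda^3\to\Lambda$ give the next
content of a cell from the cell and its two neighbors. For a finite or infinite
word $w$, define the word $g(w)$ of the same length by
\[
g(w)_i=F(w_{i-2},w_{i-1},w_i),\qquad\text{where $w_{-1}$ and $w_0$ are blank.}
\]
On a configuration, $g$ performs one step and shifts the tape one cell to the
right. Let $\Init$ be the set of nonempty prefixes of the initial configuration,
with the head at position $1$. Let $\Reach=\bigcup_{t\ge0}g^t(\Init)$, and let
$\Rej$ be the set of finite words that contain the rejecting state. If $M$
rejects, then $\Reach$ meets $\Rej$. If $M$ accepts, then $\Reach$ is disjoint
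from $\Rej$. It is then also regular, because from some time on $g$ only shifts
a fixed configuration.

\emph{The specification.}
The inputs are $h$ and enough coins to encode the choices below. Every value of
the coins encodes some choice. The \emph{mode} $b\in\{0,1\}$ of a trace is its
first value of $h$. Time is divided into blocks of $k+2$ steps. The coins choose
letters $w_1,w_2,\ldots\in\Lambda$, one per block, until they choose an
\emph{exit}, which has a \emph{value}. As long as no exit has been chosen, the
options in block $i$ are as follows.
\begin{itemize}
\item In step $1$, choose a letter $w_i$, or take an \emph{early exit} with any
value in $\{0,1\}\times\Lambda$.
\item In step $2$, continue, or take the \emph{middle exit} with value
$(1-b,w_i)$.
\item In step $k+2$, continue, take the \emph{late exit} with value
$(b,g(w)_i)$, \emph{quit} with value $\bot$, or exit by a \emph{query}.
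\end{itemize}
The value of a query is $\top$ or $\bot$ and is chosen by the system. It must be
$\top$ if $w_1\cdots w_i\in\Init$, and $\bot$ if $w_1\cdots w_i\in\Rej$. The
system always outputs the number of the step within the block. Its only other
output is the value of the exit, which appears in the last step of the block in
which the exit is taken. These rules form an LTL safety property.

\emph{If $M$ accepts, there is a finite-state solution.}
The system answers a query with $\top$ exactly if the chosen word is in
$\Reach$. If the challenge has the same mode as the trace $x$, the strategy
copies the coins of $x$. Otherwise, let $x$ have mode $b$ and letters $w$. In
step $1$ of block $i$, the strategy already sees step $2$. If $x$ takes an early
or middle exit, the witness takes the early exit with the same value. If not, it
chooses the letter $g(w)_i$. In step $2$, the strategy sees step $k+2$. If $x$
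takes the late exit, the witness takes the middle exit, whose value in mode
$1-b$ is $(b,g(w)_i)$, as required. In step $k+2$, the witness continues if $x$
continues, quits if $x$ has the value $\bot$, and queries if $x$ has the value
$\top$. That query is answered with $\top$, because $\Reach$ is closed
under~$g$.

\emph{If $M$ rejects, there is no solution.}
Suppose there are a system and a strategy $\sigma$. Call a word $w$
\emph{confirmed} if some trace chooses exactly the letters $w$, then queries,
and obtains $\top$. All words in $\Init$ are confirmed, and no word in $\Rej$
is. For a contradiction, it suffices to show that the confirmed words are closed
under $g$.

Let $x$ confirm $w$ in mode $b$, and let $c$ be a challenge of mode $1-b$. The
witness $y=\sigma(c,x)$ has the same outputs as $x$, so it confirms a word $w'$
of the same length. Fix $i\le|w|$. Let $\tilde x$ agree with $x$ before the last
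step of block $i$ and take the late exit in that step. In step $1$ of block $i$,
the strategy sees only as far as step $k+1$. Hence $\sigma(c,\tilde x)$ agrees
with $y$ up to and including step $1$ of that block, where it chooses the letter
$w'_i$. It must then produce the value $(b,g(w)_i)$. In mode $1-b$, once a
letter has been chosen, only the middle exit has a value with first component
$b$, and this value is $(b,w'_i)$. Therefore $w'=g(w)$.

No algorithm separates the machines that accept from those that reject. Both
versions of the problem are thus undecidable.\qed
\end{proof}

%===============================================================================
\section{Synthesis with Approximate Observers}\label{sec:dichotomy}
%===============================================================================

An observer may be unable to distinguish values that are close to each other.
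Let $E$ be a reflexive relation on a finite set $B$. For outputs $o$ that are
observed exactly and any number of $B$-valued outputs $a^1,\dots,a^\ell$, let
$\GNI_E$ be the formula
\[
\forall\pi.\forall\pi'.\exists\pi''.\
\G(h_\pi=h_{\pi''})\wedge\G(o_{\pi'}=o_{\pi''})\wedge
\G\bigwedge_{j\le\ell}E(a^j_{\pi'},a^j_{\pi''}).
\]
Bit patterns that encode no element of $B$ are related only to themselves. In
this family, transitivity is the exact boundary of decidability.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a reflexive relation $E$ on a finite set. Strategic synthesis of a system
for an LTL specification and $\GNI_E$ is decidable if, and only if, $E$ is
transitive. The same holds for finite-state solutions.
\end{theorem}
\begin{proof}
If $E$ is transitive, the last two conjuncts define an admissible preorder, and
Theorem~\ref{thm:main} applies. Otherwise there are elements, which we call
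$0,1,2$, with $E(0,1)$ and $E(1,2)$ but not $E(0,2)$. They are distinct, since
$E$ is reflexive.

\emph{Pointers.}
We represent a position $p\ge1$ by the output sequence $2^{p-1}1\,0^\omega$. If
both $E(2,1)$ and $E(1,0)$ hold, we add a second output with the sequence
$0^{p-1}1\,2^\omega$. The position $\infty$ is represented by $2^\omega$ and
$0^\omega$, respectively. For finite $p$, the representation of $p$ is related,
letter by letter, to those of $p$ and $p+1$. It is related to that of $p'$ only
if $|p-p'|\le1$. Indeed, $p'\ge p+2$ produces the pair $(0,2)$ on the first
output. If $p'<p$, the first output produces the pairs $(2,1)$ and $(1,0)$. So
the second output is present, and it produces $(0,2)$ if $p'\le p-2$.

\emph{The specification.}
We use the following undecidable problem. Given are an alphabet $\Lambda$ with a
letter $\#$, a star-free language $K\subseteq\Lambda^*\#\Lambda^*$, and a
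relation $N\subseteq\Lambda\times\Lambda$. Is there a word $w\in K$ such that the
position $n$ of its first $\#$ is divisible by $4$ and $(w_i,w_{i+n})\in N$ for
all $i\le|w|-n$? This is the usual encoding of a halting computation as a tiled
rectangle, written row by row. The letter $\#$ ends a row, $N$ is the vertical
constraint, $K$ checks the horizontal and boundary constraints, and the rows are
padded to a suitable width.

The inputs are $h$ and a coin $r$, and the mode is again the first value of $h$.
The exact outputs must count modulo $4$ and must spell a word $w\in K$, with $n$
divisible by $4$, followed by blanks. The approximate outputs must represent two
pointers $i$ and $j$. The pointer $i$ is the first position at which $r$ holds
and whose parity equals the mode. If there is none, then $i=j=\infty$.
Otherwise the system chooses a finite $j>i$ such that
\[
j\equiv i\pmod 4,\qquad j=n+1\ \text{ if }i=1,\qquad
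(w_i,w_j)\in N\ \text{ if }j\le|w|.
\]
With the help of the counter, these conditions are expressible in LTL.

\emph{Correctness.}
Given a solution $w$, the system always outputs $w$ and chooses $j=i+n$. If the
challenge has the same mode as the trace, the strategy copies $r$. Otherwise it
starts with $r$ false and then repeats $r$ with a delay of one step, which
advances both pointers by one. The system and the strategy are finite-state.

Conversely, consider any system and strategy. Let $x$ be a trace with finite
pointers $(i,j)$, and let $(i',j')$ be the pointers of its witness for a
challenge of the other mode. Then $i'=i\pm1$ by parity. Suppose that $i'=i-1$.
Take a trace that agrees with $x$ before position $i$ and whose first pointer is
$i+2$. By causality, its witness for the same challenge still has the first
pointer $i-1$, which is too far away. So $i'=i+1$. From $|j-j'|\le1$ and
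$j'\equiv i'\equiv j+1\pmod4$, we get $j'=j+1$.

Now start from a trace with $i=1$. Its pointers are $(1,n+1)$. By taking
witnesses repeatedly, we obtain traces with the same word $w$ and the pointers
$(i,i+n)$ for all $i$. Hence $w$ is a solution.\qed
\end{proof}

For example, strategic synthesis is undecidable for an observer who measures
outputs with values in $\{0,1,2\}$ up to an error of $1$.

%===============================================================================
\section{Conclusions}
%===============================================================================

Strategic choice was introduced to avoid the cost of quantifier alternation. We
have shown that in synthesis it also changes what is decidable. For hierarchies
of transitive requirements, the joint synthesis of a system and its witness
strategies is decidable and has finite-state solutions, although synthesis under
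the standard semantics is undecidable for this class. The result covers
generalized noninterference and deniability against nested observers, and it
extends to symmetry at the coarsest level.

The decision procedure depends on the fact that witness strategies can be
composed. Lookahead on visible signals respects composition and preserves
decidability. Lookahead on all signals and intransitive comparisons of outputs
do not respect it, and each of them makes the problem undecidable already for
generalized noninterference. We leave open whether the closedness assumption on
the preorders can be removed, and we have not implemented the procedure.

\begin{thebibliography}{99}

\bibitem{functional}
Beutner, R., Carral, D., Finkbeiner, B., Hofmann, J., Kr\"otzsch, M.: Deciding
hyperproperties combined with functional specifications. In: Proceedings of
LICS (2022)

\bibitem{prophecy}
Beutner, R., Finkbeiner, B.: Prophecy variables for hyperproperty verification.
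In: Proceedings of CSF (2022)

\bibitem{controller}
Bonakdarpour, B., Finkbeiner, B.: Controller synthesis for hyperproperties. In:
Proceedings of CSF (2020)

\bibitem{bustan}
Bustan, D., Grumberg, O.: Simulation-based minimization. ACM Trans. Comput.
Log. \textbf{4}(2) (2003)

\bibitem{hyperltl}
Clarkson, M.R., Finkbeiner, B., Koleini, M., Micinski, K.K., Rabe, M.N.,
S\'anchez, C.: Temporal logics for hyperproperties. In: Proceedings of POST
(2014)

\bibitem{hyperproperties}
Clarkson, M.R., Schneider, F.B.: Hyperproperties. Journal of Computer Security
\textbf{18}(6) (2010)

\bibitem{cfst}
Coenen, N., Finkbeiner, B., S\'anchez, C., Tentrup, L.: Verifying
hyperliveness. In: Proceedings of CAV (2019). arXiv:2005.07425

\bibitem{symmetric}
Ehlers, R., Finkbeiner, B.: Symmetric synthesis. In: Proceedings of FSTTCS
(2017)

\bibitem{fh}
Finkbeiner, B., Hahn, C.: Deciding hyperproperties. In: Proceedings of CONCUR
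(2016)

\bibitem{fhlst}
Finkbeiner, B., Hahn, C., Lukert, P., Stenger, M., Tentrup, L.: Synthesizing
reactive systems from hyperproperties. In: Proceedings of CAV (2018)

\bibitem{fs}
Finkbeiner, B., Schewe, S.: Uniform distributed synthesis. In: Proceedings of
LICS (2005)

\bibitem{gtw}
Gr\"adel, E., Thomas, W., Wilke, T. (eds.): Automata, Logics, and Infinite
Games. LNCS, vol.~2500. Springer (2002)

\bibitem{core}
Hell, P., Ne\v{s}et\v{r}il, J.: The core of a graph. Discrete Math.
\textbf{109} (1992)

\bibitem{hkt}
Holtmann, M., Kaiser, {\L}., Thomas, W.: Degrees of lookahead in regular
infinite games. Log. Methods Comput. Sci. \textbf{8}(3) (2012)

\bibitem{kz}
Klein, F., Zimmermann, M.: How much lookahead is needed to win infinite games?
In: Proceedings of ICALP (2015)

\bibitem{privacy}
Kupferman, O., Leshkowitz, O., Shamash Halevy, N.: Synthesis with privacy
against an observer. arXiv:2411.08635 (2024)

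\bibitem{kv}
Kupferman, O., Vardi, M.Y.: Synthesizing distributed systems. In: Proceedings
of LICS (2001)

\bibitem{mccullough}
McCullough, D.: Noninterference and the composability of security properties.
In: Proceedings of S\&P (1988)

\bibitem{mclean}
McLean, J.: A general theory of composition for trace sets closed under
selective interleaving functions. In: Proceedings of S\&P (1994)

\bibitem{meydenwilke}
van der Meyden, R., Wilke, T.: Synthesis of distributed systems from
knowledge-based specifications. In: Proceedings of CONCUR (2005)

\bibitem{mullerschupp}
Muller, D.E., Schupp, P.E.: Simulating alternating tree automata by
nondeterministic automata: New results and new proofs of the theorems of Rabin,
McNaughton and Safra. Theor. Comput. Sci. \textbf{141} (1995)

\bibitem{pnuelirosner}
Pnueli, A., Rosner, R.: Distributed reactive systems are hard to synthesize.
In: Proceedings of FOCS (1990)

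\bibitem{reif}
Reif, J.H.: The complexity of two-player games of incomplete information. J.
Comput. Syst. Sci. \textbf{29}(2) (1984)

\bibitem{alltheway}
Winter, S., Zimmermann, M.: Prophecies all the way: Game-based model-checking
for HyperQPTL beyond $\forall^*\exists^*$. arXiv:2504.08575 (2025)

\end{thebibliography}

\end{document}
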